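# KY FAN MINIMAX INEQUALITIES WITH PARETO MAXIMAL POINTS: DIMENSION THRESHOLDS AND COUNTEREXAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li proved a Ky Fan minimax inequality for continuous compact-valued mappings that are cone-quasiconcave in the second variable, with the inner maximum taken in the weak sense. For a finite-dimensional value space ordered by a pointed closed convex cone with nonempty interior, we show that weakly maximal points can always be replaced by limits of maximal points if and only if the domain has dimension at most one or the value space has dimension at most two. For the componentwise order on $R^m$, $m\ge2$, and domains of dimension at most $n$, we also count the coordinates in which the stronger inequality can be guaranteed. This number is exactly two if $n\ge m-1$, and it always lies between $m/n$ and $m/n+C_n\sqrt m$.

**Key Words and Phrases:** Ky Fan minimax inequality, set-valued mapping, Pareto maximal point, cone-quasiconcavity, fixed point theorem.

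**2020 Mathematics Subject Classification:** 49J35, 90C29, 90C47, 54C60.

## 1. Introduction

The minimax inequality of Ky Fan [5] has several vector versions, because a vector maximum can be understood in several ways. Chen [3] and Li and Wang [11] proved versions for vector-valued functions. Zhang, Li and Li [16] treated cone-concave set-valued mappings, and Zhang and Li [14] treated properly cone-quasiconcave ones. Zhang and Li [15, Theorem 4.11] then weakened the hypothesis to cone-quasiconcavity. Let $X_0$ be a nonempty compact convex set in a locally convex Hausdorff space. They showed that if $F:X_0\times X_0\to2^V$ is continuous and compact-valued, and each $F(x,\cdot)$ is $S$-quasiconcave, then

$$\exists\,w\in\mathrm{Max}\bigcup_{x\in X_0}F(x,x),\quad\exists\,z\in\mathrm{Min}\bigcup_{x\in X_0}\mathrm{Max_w}F(x,X_0):\qquad w\in z+S.\tag{1}$$

Of the three extrema in (1), only one is weak. This paper asks how far it can be strengthened. For single-valued $S$-concave mappings, scalarization by a strictly positive linear functional gives maximal points; see Gong [8] for this method. Linear scalarization does not in general preserve quasiconcavity. In fact, except in trivial dimensions, $\mathrm{Max_w}$ cannot simply be replaced by $\mathrm{Max}$ (Example 5.1). The union of the maximal sets need not be closed, so the natural candidate is

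$$\exists\,w\in\mathrm{Max}\bigcup_{x\in X_0}F(x,x),\quad\exists\,z\in\mathrm{Min}\ \mathrm{cl}\bigcup_{x\in X_0}\mathrm{Max}F(x,X_0):\qquad w\in z+S.\tag{2}$$

Let $V$ be finite-dimensional. We prove that (2) holds for all $F$ as above exactly when $\dim X_0\le1$ or $\dim V\le2$ (Theorem 5.2). The shape of the cone plays no role.

We then measure the failure. For $S=R^m_+$, let $\kappa(m,n)$ be the largest number of coordinates in which the comparison in (2) can be guaranteed when $\dim X_0\le n$. The corresponding number for (1) is $m$. For $m\ge2$ and $n\ge1$, we prove

$$\max\Big\{2,\Big\lceil\frac mn\Big\rceil\Big\}\le\kappa(m,n)\le\min\Big\{2\Big\lceil\frac m{n+1}\Big\rceil,\ \frac mn+C_n\sqrt m\Big\},\tag{3}$$

where $C_n$ depends only on $n$. Thus exactly two coordinates can be guaranteed when $n\ge m-1$, and the optimal proportion tends to $1/n$ as $m\to\infty$ with $n$ fixed. The first upper bound comes from explicit single-valued mappings. In particular, (2) fails for a single-valued mapping with three criteria on a triangle.

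The closest counting result we know is due to Greenberg [9]. He showed that for $m$ continuous convex preferences on an $n$-dimensional compact convex set, some point is beaten by no other in more than $nm/(n+1)$ of them. His theorem compares a point with all competitors, whereas (2) compares a diagonal value with one limit of maximal values. Our set-valued examples build on O'Neill's discovery [12] that continuous finite-valued self-mappings of a disc need not have fixed points, and on an extension technique of Curtis and Nguyen To Nhu [4].

Section 2 collects notation and known tools. Section 3 proves the positive results. Section 4 constructs the auxiliary mappings, and Section 5 gives the counterexamples and completes the main theorems.

## 2. Preliminaries

Throughout, $X_0$ is a nonempty compact convex subset of a real locally convex Hausdorff space. The space $V\ne\{0\}$ is finite-dimensional, $S\subset V$ is a pointed closed convex cone, and $e\in\mathrm{int}S$. We write $u\le v$ if $v-u\in S$. For $S=R^m_+$, we take $e=(1,\dots,1)$. Open and closed Euclidean balls are denoted by $B(c,r)$ and $\bar B(c,r)$, and $t_+=\max\{t,0\}$.

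Fix a linear functional $\ell$ that is positive on $S\setminus\{0\}$. The set $\{b\in S:\ell(b)=1\}$ is compact. We also use the scalarization function [7]
$$h(v)=\max\{t\in R:v-te\in S\}.$$
It is continuous and increasing, and $h(v+te)=h(v)+t$.

**Definition 2.1.** For $A\subset V$, the sets $\mathrm{Max}A$, $\mathrm{Min}A$ and $\mathrm{Max_w}A$ consist of the points $z\in A$ satisfying, respectively,
$$A\cap(z+S)=\{z\},\qquad A\cap(z-S)=\{z\},\qquad A\cap(z+\mathrm{int}S)=\emptyset.$$

**Definition 2.2.** A mapping $F:X_0\times X_0\to2^V$ is *admissible* if:

(i) $F$ is upper and lower semicontinuous, with nonempty compact values;

(ii) each $F(x,\cdot)$ is $S$-quasiconcave, that is, $L(x,z)=\{y\in X_0:z\in F(x,y)-S\}$ is convex for all $x\in X_0$ and $z\in V$.

These are the hypotheses on $F$ in [15, Theorem 4.11]. An admissible mapping has a compact graph. We use Berge's theorem on the continuity of maxima over continuous compact-valued mappings [1] without further comment.

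**Lemma 2.3.** [6] If $A\subset V$ is nonempty and compact, then $A\subset\mathrm{Max}A-S$ and $A\subset\mathrm{Min}A+S$.

For admissible $F$, define the compact sets
$$D(F)=\bigcup_{x\in X_0}F(x,x),\qquad P(F)=\mathrm{cl}\bigcup_{x\in X_0}\mathrm{Max}F(x,X_0).$$
By Lemma 2.3, (2) is equivalent to $P(F)\cap(D(F)-S)\ne\emptyset$. The set $\bigcup_x\mathrm{Max_w}F(x,X_0)$ is compact [15, Lemmas 2.3 and 2.4], so it contains $P(F)$. Hence (2) implies (1).

**Definition 2.4.** For $V=R^m$ and $S=R^m_+$, put
$$\kappa(F)=\max_{z\in P(F),\,w\in D(F)}\#\{i:z_i\le w_i\}.$$
Let $\kappa(m,n)$ be the minimum of $\kappa(F)$ over all $X_0$ with $\dim X_0\le n$ and all admissible $F$.

Restricting to $z\in\mathrm{Min}P(F)$ and $w\in\mathrm{Max}D(F)$ does not change $\kappa(F)$. In particular, (2) says that $\kappa(F)=m$.

**Theorem 2.5.** [5] Let $\varphi:X_0\times X_0\to R$ be continuous, quasiconcave in the second variable and zero on the diagonal. Then some $x$ satisfies $\varphi(x,y)\le0$ for all $y\in X_0$.

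**Theorem 2.6.** [10] If $X_0\subset R^n$, every mapping $X_0\to2^{X_0}$ with a closed graph and nonempty convex values has a fixed point.

The next statement follows from the uniform law of large numbers for classes of finite Vapnik–Chervonenkis dimension [13, Section 8.3].

**Theorem 2.7.** For positive integers $N,k$, there is a constant $C(N,k)$ with the following property. For every Borel probability measure $\mu$ on $R^N$ and every $m\ge1$, there are $g_1,\dots,g_m\in R^N$ such that
$$\#\{i:g_i\in H\}\le m\,\mu(H)+C(N,k)\sqrt m$$
whenever $H$ is an intersection of $k$ closed half-spaces.

Let $\mathcal F(Y)$ denote the nonempty finite subsets of a metric space $Y$, with the Hausdorff metric. We recall the short proof of the following known fact.

**Lemma 2.8.** [4] If $\sigma$ is a simplex of dimension at least two, there is a continuous $r_\sigma:\sigma\to\mathcal F(\partial\sigma)$ with $r_\sigma(b)=\{b\}$ for $b\in\partial\sigma$.

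*Proof.* Fix a singleton $o$ as base point. Let $f$ be a based map from a sphere of positive dimension to $\mathcal F(\partial\sigma)$, and put $f^+=f\cup o$. With a dot for concatenation,
$$f=f\cup f\simeq(f\cdot o)\cup(o\cdot f)=f^+\cdot f^+.$$
The same computation for $f^+$ gives $f^+\simeq f^+\cdot f^+$. So $f^+$ is null-homotopic, and then so is $f$. Apply this to $f(b)=\{b\}$. □

## 3. Ky Fan minimax inequalities with maximal points

**Theorem 3.1.** Let $1\le\dim X_0=n<\infty$, and let $F$ be admissible. Then there are $x\in X_0$ and $z^1,\dots,z^n\in P(F)\cap F(x,X_0)$ such that
$$\bigcap_{j=1}^n(z^j-S)\subset F(x,x)-S.\tag{4}$$
In particular, (2) holds if $n=1$.

*Proof.* Identify the affine hull of $X_0$ with $R^n$. Let $M$ be the mapping whose graph is the closure of the graph of $x\mapsto\mathrm{Max}F(x,X_0)$. Then $\emptyset\ne M(x)\subset P(F)\cap F(x,X_0)$.

It suffices to find $x$ and points
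$$z^j\in M(x),\quad y^j\in L(x,z^j)\quad(1\le j\le n)\quad\text{with}\quad x\in\mathrm{conv}\{y^1,\dots,y^n\}.\tag{5}$$
Indeed, if $u\le z^j$ for all $j$, the convex set $L(x,u)$ contains every $y^j$, and hence contains $x$. Suppose that (5) never occurs.

Put $Y(x)=\{y:F(x,y)\cap M(x)\ne\emptyset\}$. This mapping has nonempty values and a closed graph. By Carathéodory's theorem, so does $\mathrm{conv}\,Y$. By Theorem 2.6,
$$Z=\{x\in X_0:x\in\mathrm{conv}\,Y(x)\}$$
is nonempty and compact. We show that it is open in $R^n$, which is impossible.

Let $x\in Z$. Choose $y^0,\dots,y^n\in Y(x)$ whose convex hull contains $x$, and choose $z^j\in F(x,y^j)\cap M(x)$. In the convex set $\Pi=\prod_{j=0}^nL(x,z^j)$, consider the tuples whose convex hull contains $x$. They form a nonempty closed subset. Since (5) never occurs, each such tuple spans an $n$-simplex with $x$ in its interior, so the subset is also open. By connectedness, every tuple in $\Pi$ spans an $n$-simplex with $x$ in its interior. In particular, $x\in\mathrm{int}X_0$.

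Suppose $x_k\to x$ with $x_k\in X_0\setminus Z$. By lower semicontinuity, there are $u^j_k\in F(x_k,y^j)$ with $u^j_k\to z^j$. Choose $z^j_k\in\mathrm{Max}F(x_k,X_0)$ with $z^j_k\ge u^j_k$, and choose $y^j_k$ with $z^j_k\in F(x_k,y^j_k)$. Then $y^j_k\in Y(x_k)$.

Along a subsequence, $y^j_k\to\bar y^j$ and $z^j_k\to\bar z^j\in F(x,\bar y^j)$, where $\bar z^j\ge z^j$. Hence $(\bar y^0,\dots,\bar y^n)\in\Pi$, and $x$ is interior to the simplex with these vertices. It follows that $x_k\in\mathrm{conv}\{y^0_k,\dots,y^n_k\}$ for large $k$ in the subsequence. This contradicts $x_k\notin Z$. □

**Theorem 3.2.** Let $\dim V\le2$, and let $F$ be admissible. Then (2) holds, whatever the dimension of $X_0$.

*Proof.* If $\dim V=1$, then (2) is (1). Otherwise we may assume $V=R^2$ and $S=R^2_+$. Suppose that (2) fails. Since $P(F)$ is compact and $D(F)-S$ is closed, there is $\varepsilon>0$ such that
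$$z-\varepsilon e\notin D(F)-S\qquad\text{for all }z\in P(F).\tag{6}$$
Put $h_t(z)=\min\{z_1,z_2+t\}$, and define the continuous function
$$\gamma(x,t)=\max h_t(F(x,X_0))-\max h_t(F(x,x)).$$
We construct a continuous $\tau:X_0\to R$ with $\gamma(x,\tau(x))>0$ for all $x$.

Let $z(x)$ be the lexicographically largest point of $F(x,X_0)$. It is a maximal point. Put $t(x)=z_1(x)-z_2(x)$, and choose $T$ with $|t(x)|\le T$ for all $x$. For $t\ge t(x)$, we have $\max h_t(F(x,X_0))=z_1(x)$. Hence $\gamma(x,\cdot)$ is nonincreasing on $[t(x),\infty)$. By (6), $\gamma(x,t(x))>\varepsilon$. Therefore
$$\rho(x)=\max\{t\in[-T,T]:\gamma(x,t)\ge\varepsilon\}$$
is well defined and $\rho(x)\ge t(x)$. By compactness, $\rho$ is upper semicontinuous.

The set $I(x)=\{t>\rho(x):\gamma(x,t)>0\}$ is thus a nonempty interval, and $\{x:t\in I(x)\}$ is open for each $t$. Take a finite cover of $X_0$ by such open sets, and average the corresponding numbers $t$ with a subordinate partition of unity. This gives a continuous $\tau$ with $\tau(x)\in I(x)$.

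Now put
$$\varphi(x,y)=\max h_{\tau(x)}(F(x,y))-\max h_{\tau(x)}(F(x,x)).$$
It is quasiconcave in $y$, because $\{y:\max h_t(F(x,y))\ge r\}=L(x,(r,r-t))$. Theorem 2.5 gives $x$ with $\gamma(x,\tau(x))\le0$, a contradiction. □

**Corollary 3.3.** For $m\ge2$ and $n\ge1$, we have $\kappa(m,n)\ge\max\{2,\lceil m/n\rceil\}$.

*Proof.* Let $F$ be admissible, and let $\pi$ be the projection onto any two coordinates. Since $F$ is bounded, each level set of $\pi F$ is a level set of $F$, obtained by making the other coordinates sufficiently negative. So $\pi F$ is admissible. Lemma 2.3 gives $P(\pi F)\subset\pi P(F)$, and Theorem 3.2 yields $\kappa(F)\ge2$.

If $X_0$ is a point, then $\kappa(F)=m$. Otherwise, (4) gives at most $n$ points $z^j\in P(F)$ whose coordinatewise minimum lies below some $w\in D(F)$. For each $i$, some $j$ satisfies $z^j_i\le w_i$. One $j$ therefore serves at least $\lceil m/n\rceil$ coordinates. □

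## 4. Constructions of set-valued mappings

We begin with a general position lemma, proved by the skeleton-by-skeleton extension technique of [4].

**Lemma 4.1.** Let $n\ge2$, let $Q$ be a compact subset of a Euclidean space, and let $s:Q\to R^n$ be continuous. Let $O\subset Q\times R^n$ be closed, with each fibre $O(q)$ contained in finitely many affine subspaces of dimension at most $n-2$. Then, for every $\varepsilon>0$, there is a continuous $\Phi:Q\to\mathcal F(R^n)$ with
$$\Phi(q)\subset W(q):=B(s(q),\varepsilon)\setminus O(q)\qquad\text{for all }q\in Q.$$

*Proof.* Extend $s$ continuously to a cube containing $Q$, and give $O$ empty fibres outside $Q$. We may thus assume that $Q$ is a cube. Each $W(q)$ is nonempty, open and path-connected. For compact $T$, the set $\{q:T\subset W(q)\}$ is open.

Choose a finite closed cover $\{Q_\alpha\}$ of $Q$ and points $b_\alpha$ such that $b_\alpha\in W(q)$ for $q\in Q_\alpha$. For each $q$, choose a compact path-connected $T_q\subset W(q)$ containing all $b_\alpha$ with $q\in Q_\alpha$. Choose an open neighborhood $N_q$ of $q$ that meets only those $Q_\alpha$ containing $q$, and such that $T_q\subset W(q')$ for all $q'\in N_q$. Triangulate $Q$ so finely that the closed star of each vertex lies in some $N_q$.

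At a vertex $v$, put $\Phi(v)=\{b_\alpha\}$ for some $\alpha$ with $v\in Q_\alpha$. For an edge $[v,v']$, choose $N_q$ containing the closed star of $v$. Both endpoint values lie in $T_q$, so we can define $\Phi$ on the edge by a path in $T_q$. Consequently, for every simplex $\sigma$, the images of all its edges lie in $W(q')$ for all $q'\in\sigma$.

Extend $\Phi$ over the simplices of dimension at least two, in order of dimension, by
$$\Phi(q')=\bigcup_{b\in r_\sigma(q')}\Phi(b),\qquad q'\in\sigma,$$
where $r_\sigma$ is given by Lemma 2.8. The extension is continuous and finite-valued. Its values on $\sigma$ lie in the images of the edges of $\sigma$, as required. □

**Lemma 4.2.** Let $n\ge2$, and let $X_0\subset R^n$ have nonempty interior. There is a continuous $E:X_0\to\mathcal F(\mathrm{int}X_0)$ such that no $x$ lies in the convex hull of at most $n-1$ points of $E(x)$.

*Proof.* We obtain the property for at most $k$ points, by induction on $k\le n-1$. For $k=1$, apply Lemma 4.1 with $O(x)=\{x\}$, with $s$ a constant interior point, and with $\varepsilon$ small.

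Let $2\le k\le n-1$, and suppose that $E$ has the property for $k-1$. By compactness, there is $r>0$ such that, for all $x$, the distance from $E(x)$ to $R^n\setminus X_0$ exceeds $10r$, and $\mathrm{dist}(x,\mathrm{conv}J)>10r$ whenever $J\subset E(x)$ and $1\le|J|\le k-1$. Any $E'$ at uniform Hausdorff distance less than $r$ from $E$ has values in $\mathrm{int}X_0$ and satisfies
$$\mathrm{dist}(x,\mathrm{conv}J)>9r\qquad(J\subset E'(x),\ 1\le|J|\le k-1).\tag{7}$$

Call a continuous finite-valued $E'$ *good at $c$* if $x\notin\mathrm{conv}J$ whenever $x\in X_0$, $J\subset E'(x)$, $|J|\le k$ and $J$ meets $\bar B(c,r)$. By compactness, this property survives sufficiently small uniform perturbations. Finitely many balls $\bar B(c,r)$ cover $X_0$. It therefore suffices to show that any such $E'$ at distance less than $r$ from $E$ can be made good at a given $c$ by an arbitrarily small perturbation.

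Define
$$O(x)=\{p\in R^n:x\in\mathrm{conv}(\{p\}\cup J)\text{ for some }J\subset E'(x),\ 1\le|J|\le k-1\}.$$
This mapping has a closed graph. By (7), $O(x)$ lies in the finitely many subspaces $\mathrm{aff}(\{x\}\cup J)$, each of dimension at most $k-1\le n-2$. Lemma 4.1, applied on $X_0\times X_0$, gives a continuous finite-valued $\Phi$ with $\Phi(x,p)\subset B(p,\varepsilon)\setminus O(x)$.

Choose a continuous $\lambda:R^n\to[0,1]$ equal to $1$ on $\bar B(c,2r)$ and to $0$ outside $B(c,3r)$. Put
$$E''(x)=\{p+\lambda(p)(q-p):p\in E'(x),\ q\in\Phi(x,p)\}.$$
This mapping is continuous, finite-valued and within $\varepsilon$ of $E'$. Take $\varepsilon<r$ so small that $E''$ is still at distance less than $r$ from $E$.

Suppose that $x\in\mathrm{conv}J$, where $J\subset E''(x)$, $|J|\le k$ and $p'\in J\cap\bar B(c,r)$. By (7), $|J|=k$. The point $p'$ arose from a point at which $\lambda=1$, so $p'\notin O(x)$. If another point of $J$ lay in $\bar B(c,4r)$, we would have $\mathrm{dist}(x,\mathrm{conv}(J\setminus\{p'\}))\le5r$, contrary to (7). So all other points of $J$ arose from points at which $\lambda=0$, and they belong to $E'(x)$. This gives $p'\in O(x)$, a contradiction. Hence $E''$ is good at $c$. □

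**Remark 4.3.** The case $n=2$ is the phenomenon found by O'Neill [12]. For related fixed point statements involving $n+1$ mappings with closed graphs, see Bárány and Karasev [2, Section 5].

The next lemma produces admissible mappings with prescribed maximal points and controlled diagonal values.

**Lemma 4.4.** Let $X_0\subset R^n$, and let $\Gamma:X_0\to2^{X_0\times V}$ be continuous with nonempty compact values. Let $A(x)$ be the projection of $\Gamma(x)$ to $V$. Consider the following condition on $(x,w)$:
$$\text{for each unit }\theta\in R^n\text{ there is }(p,a)\in\Gamma(x)\text{ with }w\le a-\langle\theta,x-p\rangle_+e.\tag{8}$$

(i) For every $c<\min\ell(A(X_0))$, there is an admissible $F$ with $\mathrm{Max}F(x,X_0)=\mathrm{Max}A(x)$ for all $x$, such that each $w\in F(x,x)$ satisfies (8) or $\ell(w)=c$.

(ii) If $S=R^m_+$, there is an admissible $F$ with $\mathrm{Max}F(x,X_0)=\mathrm{Max}A(x)$ for all $x$, such that each $w\in F(x,x)$ satisfies (8).

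*Proof.* Define
$$U(x,y,u)=\min_{|\theta|=1}\ \max_{(p,a)\in\Gamma(x)}\big[h(a-u)-\langle\theta,y-p\rangle_+\big].$$
This function is continuous and decreasing in $u$, and $U(x,y,u-te)=U(x,y,u)+t$. For fixed $\theta$, the inner maximum is a nonincreasing function of $\langle\theta,y\rangle$. Hence $U$ is quasiconcave in $y$.

Condition (8) says that $U(x,x,w)\ge0$. Also, $U(x,y,u)\ge0$ implies $u\in A(x)-S$, and $U(x,p,a)\ge0$ for $(p,a)\in\Gamma(x)$. Both mappings defined below therefore satisfy $A(x)\subset F(x,X_0)\subset A(x)-S$, which gives the equality of maximal sets. Both have nonempty values and a compact graph. It remains to check quasiconcavity and lower semicontinuity.

(i) Put
$$K(x)=\{a-(\ell(a)-c)b:a\in A(x),\ b\in S,\ \ell(b)=1\}.$$
Then $K$ is continuous and $K(x)=(A(x)-S)\cap\{\ell=c\}$. Define
$$F(x,y)=K(x)\cup\{u:\ell(u)\ge c,\ U(x,y,u)\ge0\}.$$
If $\ell(z)>c$, then $L(x,z)=\{y:U(x,y,z)\ge0\}$, which is convex. If $\ell(z)\le c$ and $z\le a$ for some $a\in A(x)$, the segment $[z,a]$ meets $K(x)$, so $L(x,z)=X_0$. In the remaining case $L(x,z)$ is empty.

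A point $u\in F(x,y)$ with $\ell(u)=c$ lies in $K(x)$. If $\ell(u)>c$, then for each small $t>0$ we have $u-te\in F(x',y')$ for all $(x',y')$ near $(x,y)$. Thus $F$ is lower semicontinuous.

(ii) Choose $c$ with $ce\le a-(\mathrm{diam}X_0)e$ for all $a\in A(X_0)$, and define
$$F(x,y)=\{u\ge ce:U(x,y,u)\ge0\}.$$
Every vector $a-\langle\theta,y-p\rangle_+e$ lies above $ce$. Hence $U(x,y,z)\ge0$ if and only if $U(x,y,z\vee ce)\ge0$, where $\vee$ is the coordinatewise maximum. It follows that $L(x,z)=\{y:U(x,y,z)\ge0\}$ for every $z$. Finally, if $u\in F(x,y)$ and $t>0$, then $(u-te)\vee ce\in F(x',y')$ for all $(x',y')$ near $(x,y)$. □

## 5. Sharpness of the minimax inequalities

If $\dim X_0\ge k$, the Hahn–Banach theorem gives a continuous affine $\pi:X_0\to R^k$ whose image has nonempty interior. If $F$ is admissible on $\pi(X_0)$, then $F(\pi x,\pi y)$ is admissible on $X_0$, with the same maximal sets and diagonal values. The next two counterexamples therefore need only be built on $[0,1]$ and on an arbitrary planar convex body, respectively.

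First, we show that the closure in (2) is necessary.

**Example 5.1.** Whenever $\dim X_0\ge1$ and $\dim V\ge2$, some admissible $F$ satisfies
$$\Big(\bigcup_{x\in X_0}\mathrm{Max}F(x,X_0)\Big)\cap(D(F)-S)=\emptyset.$$
Take $X_0=[0,1]$. A two-dimensional subspace containing $e$ meets $S$ in a cone generated by independent vectors $a,b$ with $a+b=e$. Apply Lemma 4.4(i) with $c=-1$ and
$$\Gamma(x)=\{(1,(1-x)a),\ (0,xb)\}.$$
The union of the maximal sets is $\{ta,tb:0<t\le1\}$. Suppose that $ta\le w\in F(x,x)$ with $t>0$. Then $\ell(w)>0$, so (8) holds. Taking $\theta=-1$ gives $w\le-(1-x)b$ or $w\le xb$. Both are impossible, since $ta$ lies below no multiple of $b$. The choice $\theta=1$ excludes $tb\le w$ in the same way.

**Theorem 5.2.** For $X_0$, $V$ and $S$ as in Section 2, the following statements are equivalent:

(i) inequality (2) holds for every admissible $F$;

(ii) $\dim X_0\le1$ or $\dim V\le2$.

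If (ii) fails, there is an admissible $F$ with $\ell=0$ on $P(F)$ and $\ell<0$ on $D(F)$.

*Proof.* Theorems 3.1 and 3.2 show that (ii) implies (i), the case of a one-point domain being trivial.

Suppose that (ii) fails. We may assume that $X_0\subset R^2$ has nonempty interior. Take $E$ from Lemma 4.2, so that $x\notin E(x)$ for all $x$. Since $\dim V\ge3$, there is an injective linear map $T:R^2\to\ker\ell$. Apply Lemma 4.4(i) with $c=-1$ and
$$\Gamma(x)=\{(p,Tp):p\in E(x)\}.$$
Then $P(F)\subset\ker\ell$.

Suppose that $w\in F(x,x)$ and $\ell(w)\ge0$. By (8), for each unit $\theta$ there is $p\in E(x)$ with
$$Tp-w-\langle\theta,x-p\rangle_+e\in S.$$
Applying $\ell$ shows that $\langle\theta,x-p\rangle\le0$ and $w=Tp$. Since $T$ is injective, $p$ does not depend on $\theta$. Hence $p=x$, contrary to $x\notin E(x)$. So $\ell<0$ on $D(F)$, and (2) fails. □

Next, we show that the number two in Corollary 3.3 is optimal, even for single-valued mappings. Let $\Delta=\{x\in R^m_+:\sum_jx_j=1\}$, with vertices $v^1,\dots,v^m$.

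**Theorem 5.3.** For every $m\ge2$, there is a continuous $f:\Delta\times\Delta\to[0,1]^m$ such that, for every $x\in\Delta$:

(i) each $f_i(x,\cdot)$ is quasiconcave;

(ii) $f(x,x)=0$;

(iii) every point of $f(x,\Delta)$ lies coordinatewise below a point of $f(x,\Delta)$ having at least $m-2$ coordinates equal to $1$.

Consequently, $f$ is admissible for $S=R^m_+$, and $\kappa(f)=2$.

*Proof.* Put
$$\varepsilon=\frac1{24m^2},\qquad\eta=\frac\varepsilon{4m},\qquad\psi(t)=\min\{1,(1-t/\eta)_+\}.$$
Thus $\psi$ is nonincreasing, equals $1$ for $t\le0$ and vanishes for $t\ge\eta$. With $t_j=x_j-1/m$, define the following functions of $x$:
$$\alpha_j=\psi(t_j),\quad\beta_j=\psi(t_j-\eta),\quad\gamma_j=\psi(t_j-2\eta),\quad\delta_j=\psi(t_j-3\eta).$$
They satisfy
$$\alpha_j>0\Rightarrow\beta_j=1,\qquad\beta_j>0\Rightarrow\gamma_j=1,\qquad\gamma_j>0\Rightarrow\delta_j=1.\tag{9}$$
Write $y(J)=\sum_{j\in J}y_j$, and let an empty maximum be $0$. Define
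$$H(x,y)=\min\Big\{\psi\Big(\sum_j(1-\delta_j)y_j\Big),\ \psi\Big(\varepsilon-\sum_j\beta_jy_j\Big)\Big\},$$
$$G_i(x,y)=\min_{J\subset\{1,\dots,m\}}\max\Big\{\max_{j\notin J}\min\{\alpha_i,\gamma_j\},\ \psi\big(y_i-2\varepsilon y(J)\big)\Big\},$$
and $f_i=\min\{H,G_i\}$. These functions are continuous.

For $0<s\le1$, put $J_i(s)=\{j:\min\{\alpha_i,\gamma_j\}\ge s\}$. The first term in the maximum defining $G_i$ is less than $s$ exactly when $J\supset J_i(s)$, and the second term increases with $J$. Hence
$$G_i(x,y)\ge s\iff\psi\big(y_i-2\varepsilon y(J_i(s))\big)\ge s.\tag{10}$$
In particular,
$$G_i(x,y)=1\ \text{ if }y_i=0,\qquad G_i(x,y)=0\ \text{ if }y_i\ge3\varepsilon.\tag{11}$$

(i) By (10), the upper level sets of $f_i(x,\cdot)$ are intersections of $\Delta$ with half-spaces.

(ii) If $x_i\ge3\varepsilon$, then $G_i(x,x)=0$. Otherwise $x_i<1/(2m)$, so some $j$ satisfies
$$x_j>\frac1m+\frac1{2m(m-1)}>\frac1m+4\eta.$$
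Then $\delta_j=0$ and $x_j\ge\eta$, which gives $H(x,x)=0$.

(iii) Fix $x$. Suppose that $i\ne j$, $\beta_i=1$ and $\delta_j=1$, and put $y^{ij}=\varepsilon v^i+(1-\varepsilon)v^j$. By (9), $H(x,y^{ij})=1$. Since $\varepsilon\le2\varepsilon(1-\varepsilon)$, (10) and (11) give
$$f_l(x,y^{ij})=1\quad(l\ne i,j),\qquad f_i(x,y^{ij})\ge\min\{\alpha_i,\gamma_j\}.\tag{12}$$
Choose $k$ with $x_k\le1/m$, so that $\alpha_k=\beta_k=\gamma_k=\delta_k=1$. Then
$$\beta_i>0\ \Rightarrow\ \text{some }u\in f(x,\Delta)\text{ has }u_l=1\text{ for all }l\ne i.\tag{13}$$
Indeed, take $u=f(x,v^k)$ if $i=k$. Otherwise take $u=f(x,y^{ki})$ and use (9) and (12).

Now let $z=f(x,y)$. If $z=0$, apply (13) with $i=k$. Otherwise $H(x,y)>0$, so $\sum_j\beta_jy_j>\varepsilon-\eta>\varepsilon/2$. Hence some $i$ satisfies $\beta_i>0$ and $y_i>\varepsilon/(2m)$. If $z_i=0$, (13) again supplies the required point.

Suppose that $s=z_i>0$. By (10),
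$$y(J_i(s))>\frac{y_i-\eta}{2\varepsilon}>\frac1{8m}.$$
So some $j\in J_i(s)$ has $y_j>1/(8m^2)=3\varepsilon$. By (11), $z_j=0$, and in particular $j\ne i$. Since $\alpha_i,\gamma_j\ge s>0$, (9) gives $\beta_i=\delta_j=1$. Now (12) shows that $z\le f(x,y^{ij})$, which proves (iii).

By (iii), every maximal point has at least $m-2$ coordinates equal to $1$. This property passes to limits. Since $D(f)=\{0\}$, we get $\kappa(f)\le2$, and Corollary 3.3 gives equality. □

**Remark 5.4.** For $m\ge3$, the failure in Theorem 5.3 is as large as the range $[0,1]^m$ allows. No point of $P(f)$ lies in $D(f)+te-S$ for any $t<1$. Nevertheless, by (1), the origin is weakly maximal in $f(x,\Delta)$ for some $x$.

**Theorem 5.5.** For every $n\ge1$, there is a constant $C_n$ such that (3) holds for all $m\ge2$. In particular,
$$\kappa(m,n)=2\quad\text{if }2\le m\le n+1,\qquad\text{and}\qquad\lim_{m\to\infty}\frac{\kappa(m,n)}m=\frac1n.$$

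*Proof.* The lower bound is Corollary 3.3.

For the first upper bound, take the mapping of Theorem 5.3 with $n+1$ components on the $n$-simplex. List $m$ of these components, using each at most $q=\lceil m/(n+1)\rceil$ times. The resulting mapping is admissible and vanishes on the diagonal. By Theorem 5.3(iii), its maximal points and their limits have at most $2q$ coordinates different from $1$. Thus $\kappa(m,n)\le2q$.

The second upper bound is trivial for $n=1$. Let $n\ge2$, let $X_0$ be the closed unit ball of $R^n$, and take $E$ from Lemma 4.2. By compactness, there is $r>0$ such that
$$\mathrm{dist}(x,\mathrm{conv}J)>3r\qquad(x\in X_0,\ J\subset E(x),\ 1\le|J|\le n-1).\tag{14}$$
Take a finite partition of unity on $X_0$ with supports of diameter at most $r$. Its square roots form a continuous $\phi:X_0\to R^N$ such that $|\phi(p)|=1$, and $\phi(p)\perp\phi(p')$ whenever $|p-p'|>r$. All these choices depend only on $n$.

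If $p^0,\dots,p^{n-1}\in X_0$ are pairwise more than $r$ apart, the set
$$H(p^0,\dots,p^{n-1})=\{g\in R^N:\langle g,\phi(p^0)\rangle\le\langle g,\phi(p^j)\rangle\text{ for }1\le j\le n-1\}$$
has standard Gaussian measure $1/n$. This is because the $n$ inner products are independent standard normal variables. By Theorem 2.7, there are $g_1,\dots,g_m$ such that each of these sets contains $g_i$ for at most $m/n+C_n\sqrt m$ indices $i$.

Define $a:X_0\to R^m$ by $a_i(p)=\lambda\langle g_i,\phi(p)\rangle$, with $\lambda>0$ so small that $|a_i(p)|\le r/2$ for all $i$ and $p$. Apply Lemma 4.4(ii) to
$$\Gamma(x)=\{(p,a(p)):p\in E(x)\}.$$
The resulting admissible $F$ satisfies $P(F)\subset a(X_0)$.

Let $z=a(p^0)\in P(F)$ and $w\in F(x,x)$, and suppose that $I=\{i:z_i\le w_i\}$ is nonempty. Put $J=\{p\in E(x):w\le a(p)\}$, and fix $i_0\in I$. By (8), for each unit $\theta$ there is $p\in J$ with
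$$\langle\theta,x-p\rangle\le a_{i_0}(p)-w_{i_0}\le a_{i_0}(p)-a_{i_0}(p^0)\le r.$$
Hence $J\ne\emptyset$ and $\mathrm{dist}(x,\mathrm{conv}J)\le r$.

Choose a maximal, possibly empty, list $p^1,\dots,p^k\in J$ such that $p^0,p^1,\dots,p^k$ are pairwise more than $r$ apart. Let $J'$ consist of $p^1,\dots,p^k$ together with one point of $J\cap\bar B(p^0,r)$, if there is one. Every point of $J$ is within $2r$ of $J'$, so $\mathrm{dist}(x,\mathrm{conv}J')\le3r$. By (14), $k+1\ge|J'|\ge n$.

For $i\in I$ and $1\le j\le n-1$, we have $a_i(p^0)\le w_i\le a_i(p^j)$. Thus $g_i\in H(p^0,\dots,p^{n-1})$ for all $i\in I$. It follows that $|I|\le m/n+C_n\sqrt m$, which is the required bound on $\kappa(F)$. □

**Remark 5.6.** For $n\ge2$, the $n$ points in Theorem 3.1 cannot in general be reduced to $n-1$. Otherwise the proof of Corollary 3.3 would give $\kappa(F)\ge m/(n-1)$ for the mapping just constructed, which is false for large $m$.

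**Remark 5.7.** The mappings giving the asymptotic constant $1/n$ are set-valued. For single-valued mappings, our results place the asymptotic proportion between $1/n$ and $2/(n+1)$. We have not determined it, nor the exact value of $\kappa(m,n)$ for $2\le n<m-1$.
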